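\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
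\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}

\title{Uniform Iteration Bounds for Stochastic Newton-type Methods in Non-smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove global iteration bounds of order $\log\log(1/\eps)$ for non-smooth
Newton methods, with constants that do not involve the radius of local
convergence. For a Lipschitz semialgebraic map, we show that the Newton
approximation is accurate at every distance from a point, except near $N$
exceptional scales. The number $N$ depends only on the dimension and on the
number and degrees of the defining polynomials. It is at most $2n$ for the
projection onto the positive semidefinite matrices of order $n$. Expectation
and tail bounds follow for a method whose Hessian oracle is correct with
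positive probability and arbitrary otherwise. We then solve semidefinite
programs with error bound constant $\kappa$ in a number of arithmetic
operations polynomial in $n$, $\log\kappa$ and $\log\log(1/\eps)$, assuming
neither strict complementarity nor uniqueness. In particular, exact sign
questions for strongly monotone semidefinite linear complementarity problems
take polynomially many arithmetic operations, and they are equivalent to
PosSLP.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Newton's Method, Nonsmooth Optimization,
Stochastic Optimization, Semialgebraic Maps, Semidefinite Programming

\section{Introduction}
For a smooth, strongly convex objective, Newton's method has a complexity
bound. A number of damped steps, controlled by the condition number, the
initial error and the Lipschitz constant of the Hessian, is followed by
$\log\log(1/\eps)$ full steps. The semismooth Newton
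method~\cite{Kum88,QiSun93} also converges superlinearly, but only inside a
radius that can collapse on perfectly conditioned problems. For semidefinite
problems this radius is tied to the smallest nonzero eigenvalue of the
primal-dual solution, which can be doubly exponentially small in the dimension
(Remark~\ref{rem:tiny}). Joining a linear rate to the local theory then gives
an exponentially long first phase. Our aim is to remove the radius from the
analysis.

We start from the work of Pinta~\cite{Pin25}, who studies Newton-type methods
whose Hessian oracle is correct with probability $1-\delta$, with no condition
on bias or variance. He bounds the expected number of iterations by
$O(\eps^{-2})$, assuming that the Newton approximation is accurate
\emph{uniformly}, for all pairs of points. With generalized Hessians, that
assumption already fails for $x^2+\max\{x,0\}^2$. We show that another kind of
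uniformity holds for every Lipschitz semialgebraic map, and that it yields the
speed one expects of Newton's method.

The closest regularity results are pointwise. Bolte, Daniilidis and
Lewis~\cite{BDL09} proved that Lipschitz semialgebraic maps are semismooth of
positive order, and Sun and Sun~\cite{SunSun02} proved strong semismoothness of
the semidefinite projection. The latter gives local quadratic convergence for
correlation matrices~\cite{QiSun06} and for nondegenerate semidefinite
programs~\cite{ChanSun08}. Globalized methods pair global guarantees with an
asymptotic superlinear statement, see for instance~\cite{ADS26}, while
semilocal theorems~\cite{Rou26} assume an error modulus on a ball. For
semidefinite programs, interior point and smoothing Newton
methods~\cite{DDLZ26} take $O(\sqrt n\log(1/\eps))$ steps. Bounds independent of
the distance to degeneracy are known for polyhedral problems, from
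Tardos~\cite{Tar86}, Vavasis and Ye~\cite{VavYe96} and Ye~\cite{Ye11}. Our
results are a curved counterpart of theirs. The principle that only few scales
can be bad also underlies quantitative differentiation~\cite{Che12}.

We write the optimality conditions of a problem as an equation
\begin{equation*}
  F(x)=0,\qquad F:\bbR^d\to\bbR^d,
\end{equation*}
where $F$ is a gradient or a fixed point residual. The main results are the
following.
\begin{enumerate}
\item Around each point, the Newton approximation of a Lipschitz semialgebraic
  map is accurate away from $N$ scales, where $N$ depends neither on the point
  nor on the coefficients (Theorems~\ref{thm:tame} and~\ref{thm:abs}).
\item At fixed conditioning, a safeguarded Newton method with the oracle
  of~\cite{Pin25} takes $O(N\log\log(1/\eps)/(1-\delta))$ iterations in
  expectation (Theorem~\ref{thm:main}). The product $N\log\log(1/\eps)$ is
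  sharp. With exact Hessians, the usual Armijo method obeys a bound of the same
  form.
\item Semidefinite programs with error bound constant $\kappa$ can be solved in
  $\mathrm{poly}(n,\log\kappa,\log\log(1/\eps))$ arithmetic operations
  (Theorem~\ref{thm:sdp}). This is fast enough to decide signs exactly
  (Theorem~\ref{thm:exact}). We know of no earlier polynomial bound for this
  task; general exact methods~\cite{PorKha97} are exponential.
\end{enumerate}
The remainder of this section collects the tools we quote.
Section~\ref{sec:reg} develops the notion of regularity,
Section~\ref{sec:frame} analyzes the algorithms, and Section~\ref{sec:app}
contains the applications.

\subsection{Semialgebraic Geometry and Arithmetic}
Logarithms are to base $2$, and $\eps\in(0,1/4]$ throughout. Vectors carry the
Euclidean norm and linear maps the operator norm. The space $\bbS^n$ of
symmetric matrices carries the Frobenius norm, and $\|Z\|_2$ is the spectral
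norm. We write $\bbB_r[x]$ for a closed ball and $\partial F$ for the Clarke
Jacobian~\cite{Cla83}. An \emph{arithmetic operation} is one of
$+,-,\times,\div$ or a comparison, at unit cost.

A set has \emph{format} $D$ if it is a Boolean combination of at most $D$ sign
conditions on polynomials of degree at most $D$ in at most $D$ variables. The
format of a map is that of its graph. We use the Tarski--Seidenberg theorem and
semialgebraic choice freely, together with the following facts.

\begin{proposition}[Semialgebraic Functions]\label{prop:sa}\leavevmode
\begin{enumerate}
\item If $(p,r)\mapsto h_p(r)$ is semialgebraic, with $r\in(0,\infty)$, there is
  $N$ such that, for every $p$, at most $N$ points cut $(0,\infty)$ into open
  intervals on which $h_p$ is $C^1$ and monotone.
\item A semialgebraic function $\Lambda:(0,2]\to\bbR$ is $O(\eta^{-k})$ as
  $\eta\to0$, for some $k\ge1$.
\item If $F$ is Lipschitz and semialgebraic and $x(\cdot)$ is a $C^1$ curve,
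  then for almost every $r$ we have $(F\circ x)'(r)=Hx'(r)$ for all
  $H\in\partial F(x(r))$.
\end{enumerate}
\end{proposition}
For the first two statements see~\cite{vdD98,BCR98}. The third is the chain rule
of~\cite[Theorem~5.8]{DDKL20}, applied to each coordinate of $F$.

\begin{proposition}[Ellipsoid Method {\cite[Theorem~3.2.1]{GLS88}}]\label{prop:ell}
Let $\mathcal K\subseteq\bbB_1[0]\subset\bbR^d$ be an unknown ball of known radius
$\sigma$. The ellipsoid method proposes points $z$ and expects for each a
\emph{cut}, that is, a vector $g\ne0$ with $\langle g,z-w\rangle\ge0$ for all
$w\in\mathcal K$. At most $O(d^2\log(2d/\sigma))$ proposals can be answered by cuts.
With rounding, the method uses $\mathrm{poly}(d,\log(1/\sigma))$ arithmetic
operations.
\end{proposition}

The last tool follows from quantifier elimination~\cite[Theorem~14.16]{BPR06}
and Cauchy's bound on roots.

\begin{proposition}[Separation Bound]\label{prop:sep}
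There is a polynomial $P$ with the following property. Suppose a system of
rational quadratic equations in real unknowns $(v,w_1,\dots,w_k)$, of total bit
length $\ell$, is solvable for exactly one value of $v$. Then $v=0$ or
$|v|\ge2^{-2^{P(\ell)}}$.
\end{proposition}

\section{Regularity}\label{sec:reg}
For a finite set $\Sigma\subset(0,\infty)$ and $r>0$, let
\begin{equation*}
  \theta_\Sigma(r)=\max_{s\in\Sigma}\min\{r/s,\,s/r\},\qquad\theta_\emptyset=0.
\end{equation*}
This number is small exactly when $r$ is far from $\Sigma$ on a logarithmic
scale.

\begin{definition}[Multiscale Newton Differentiability]\label{def:type}
Let $F:U\subseteq\bbR^d\to\bbR^m$, let $\cH F(x)$ be nonempty sets of linear maps,
and let $\gamma\in(0,1]$. We say that $F$, with Newton differential $\cH F$, has
\emph{type $(N,c,\gamma)$ on $U$} if every $y\in U$ admits a set $\Sigma(y)$ of at
most $N$ \emph{exceptional scales} such that
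\begin{equation}\label{eq:type}
  \|F(x)-F(y)-H(x-y)\|\le c\,r\,\theta_{\Sigma(y)}(r)^\gamma
\end{equation}
for all $r>0$, all $x\in U\cap\bbB_r[y]$ and all $H\in\cH F(x)$. When $U$ is not
mentioned, it is the whole space.
\end{definition}

We call the left hand side of~\eqref{eq:type} the \emph{defect}. The right hand
side is nondecreasing in $r$, so it suffices to check $r=\|x-y\|>0$. The scales
may move arbitrarily with $y$, and only their number is controlled.

\begin{lemma}[Calculus]\label{lem:calc}\leavevmode
\begin{enumerate}
\item Affine maps have type $(0,0,1)$. A map on $\bbR^d$ with $M$-Lipschitz
  derivative has type $(1,M\Delta/2,1)$ on any set of diameter at most $\Delta$.
\item If $F_i$ has type $(N_i,c_i,\gamma_i)$ on $U$ for $i=1,2$, then $F_1+F_2$
  and $(F_1,F_2)$ have type $(N_1+N_2,c_1+c_2,\min\gamma_i)$ on $U$.
\item Let $F_2$ be $L_2$-Lipschitz and of type $(N_2,c_2,\gamma_2)$ on $U$. Let
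  $F_1$ have type $(N_1,c_1,\gamma_1)$ on $F_2(U)$, with $\cH F_1$ bounded by
  $L_1$. Then $F_1\circ F_2$ has type
  $(N_1+N_2,c_1L_2+L_1c_2,\min\gamma_i)$ on $U$.
\end{enumerate}
The Newton differentials are those given by the formal rules of differentiation.
\end{lemma}
\begin{proof}
For the first statement take $\Sigma=\{\Delta\}$; the defect is at most $Mr^2/2$.
For the second take the union of the scales. For the third, the defect is at
most
\begin{equation*}
  c_1L_2r\,\theta_{\Sigma_1}(L_2r)^{\gamma_1}+L_1c_2r\,\theta_{\Sigma_2}(r)^{\gamma_2},
\end{equation*}
where $\Sigma_1$ belongs to $F_1$ at $F_2(y)$ and $\Sigma_2$ to $F_2$ at $y$. Take
$\Sigma=L_2^{-1}\Sigma_1\cup\Sigma_2$.
\end{proof}

The next result is a global and uniform version of the theorem
of~\cite{BDL09}. As there, we differentiate along a curve of worst points.

\begin{theorem}[Semialgebraic Maps]\label{thm:tame}
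For every $D$ there are $N$, $c$ and $\gamma$ such that every $L$-Lipschitz map
$F:\bbR^d\to\bbR^m$ of format $D$, with $\cH F=\partial F$, has type
$(N,cL,\gamma)$.
\end{theorem}
\begin{proof}
Fix $d$ and $m$ with $d+m\le D$. Dividing by $L$ preserves the format, so let
$L=1$. There are finitely many Boolean patterns, and being the graph of a
$1$-Lipschitz map on $\bbR^d$ is a first order condition on the coefficients.
Hence the pairs $p=(F,y)$ form one semialgebraic family. Put
\begin{equation*}
  \omega_p(r)=\frac1r\max\{\|F(x)-F(y)-H(x-y)\|~|~\|x-y\|=r,\ H\in\partial F(x)\}.
\end{equation*}
This function is semialgebraic in $(p,r)$, with values in $[0,2]$. Choose
maximizers $x(r)$ and $H(r)$ semialgebraically in $(p,r)$, and set
\begin{equation*}
  u(r)=\frac{x(r)-y}{r},\qquad v(r)=\frac{F(x(r))-F(y)}{r}.
\end{equation*}
By Proposition~\ref{prop:sa} there is $N$, independent of $p$, and a set
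$\Sigma_p$ of at most $N$ points, such that $\omega_p$ and all coordinates of $u$
and $v$ are $C^1$ and monotone on each component of $(0,\infty)\setminus\Sigma_p$.

Differentiating $rv=F(y+ru)-F(y)$ gives $v+rv'=H(u+ru')$ almost everywhere.
Therefore
\begin{equation*}
  \frac{\omega_p(r)}{r}=\frac{\|v-Hu\|}{r}\le\|u'\|+\|v'\|.
\end{equation*}
The coordinates of $u$ and $v$ take values in $[-1,1]$, so each varies by at most
$2$ on a component. Integrating,
\begin{equation}\label{eq:dini}
  \int_0^\infty\omega_p(r)\,\frac{\mathrm{d}r}{r}\le2D(N+1).
\end{equation}

For $\eta\in(0,2]$ define
\begin{equation*}
  \Lambda(\eta)=\sup\{b/a~|~0<a\le b,\ \omega_p\ge\eta\text{ on }(a,b)\text{ for some }p\}.
\end{equation*}
By~\eqref{eq:dini}, $1\le\Lambda(\eta)\le e^{2D(N+1)/\eta}$. Thus $\Lambda$ is
finite. It is also semialgebraic and nonincreasing, so
Proposition~\ref{prop:sa} improves the exponential bound to
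$\Lambda(\eta)\le C\eta^{-k}$ on $(0,2]$.

Now fix $p$ and $r$ with $\eta=\omega_p(r)>0$. If $r\notin\Sigma_p$, monotonicity
shows that $\omega_p\ge\eta$ between $r$ and one endpoint $s$ of its component.
Since $\Lambda(\eta)$ is finite, $s$ is neither $0$ nor $\infty$. So
$s\in\Sigma_p$, and
\begin{equation*}
  \theta_{\Sigma_p}(r)\ge1/\Lambda(\eta)\ge\eta^k/C.
\end{equation*}
The same holds for $r\in\Sigma_p$, where $\theta_{\Sigma_p}(r)=1$. This
is~\eqref{eq:type} with $\gamma=1/k$ and $c=C^{1/k}$.
\end{proof}

The constants in Theorem~\ref{thm:tame} are not explicit. For the matrix absolute
value $|Z|=(Z^2)^{1/2}$, and hence for the projection $\Pi(Z)=(Z+|Z|)/2$ onto the
positive semidefinite cone, we can compute them.

\begin{theorem}[Matrix Absolute Value]\label{thm:abs}
Let $Z,W\in\bbS^n$, let $H\in\partial|\cdot|(Z)$, and let $\mu_1,\dots,\mu_n$ be the
eigenvalues of $W$. For every $b>0$,
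\begin{equation}\label{eq:abs}
  \big\||W|-|Z|-H(W-Z)\big\|\le\frac8b\|W-Z\|^2
  +2\Big(\sum_{|\mu_j|<b}\mu_j^2\Big)^{1/2}.
\end{equation}
Consequently $|\cdot|$ has type $(2n,10,1)$ and $\Pi$ has type $(2n,5,1)$.
\end{theorem}
\begin{proof}
The map $|\cdot|$ is differentiable exactly at the nonsingular matrices,
and~\eqref{eq:abs} is preserved by limits in $(Z,H)$ and by convex combinations
in $H$. So let $Z$ be nonsingular, with orthonormal eigenvectors $u_i$ and
eigenvalues $\lambda_i$. Differentiating $|Z|^2=Z^2$ shows that, in this basis, $H$
multiplies the entry $(i,k)$ by
\begin{equation}\label{eq:s}
  s_{ik}=\frac{\lambda_i+\lambda_k}{|\lambda_i|+|\lambda_k|}\in[-1,1].
\end{equation}
In particular $\|H\|\le1$, the map $|\cdot|$ is $1$-Lipschitz, and $HZ=|Z|$. The
matrix to be estimated is therefore $R=|W|-HW$.

Let $v_j$ be orthonormal eigenvectors of $W$. Put $c_{ij}=u_i^Tv_j$ and
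$e_{ij}=u_i^T(W-Z)v_j=(\mu_j-\lambda_i)c_{ij}$. Then
\begin{equation}\label{eq:R}
  R_{ik}:=u_i^TRu_k=\sum_j(|\mu_j|-s_{ik}\mu_j)c_{ij}c_{kj}.
\end{equation}

Suppose first that $\max\{|\lambda_i|,|\lambda_k|\}\ge b/2$. Let $l$ be the affine
function of slope $s_{ik}$ that agrees with $|\cdot|$ at $\lambda_i$ and
$\lambda_k$. If these have the same sign, then $l(0)=0$. Otherwise $i\ne k$ and
$\sum_jc_{ij}c_{kj}=0$. In both cases we may replace $s_{ik}\mu_j$ by $l(\mu_j)$
in~\eqref{eq:R}. We claim that
\begin{equation*}
  \big||t|-l(t)\big|\le\frac{2|t-\lambda_i||t-\lambda_k|}{\max\{|\lambda_i|,|\lambda_k|\}}.
\end{equation*}
By symmetry let $t\ge0$ and $\lambda_i\ge\lambda_k$. If both eigenvalues are positive,
the left side vanishes. If both are negative, it equals $2t$, while
$|t-\lambda_i|\ge t$ and $|t-\lambda_k|\ge|\lambda_k|$. If $\lambda_i>0>\lambda_k$, it
equals $2|\lambda_k||t-\lambda_i|/(\lambda_i+|\lambda_k|)$, and again
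$|t-\lambda_k|\ge|\lambda_k|$. The claim follows, and it gives
$|R_{ik}|\le(4/b)\sum_j|e_{ij}||e_{kj}|$.

Suppose next that $|\lambda_i|,|\lambda_k|<b/2$. If $|\mu_j|\ge b$, then
$|c_{ij}|\le2|e_{ij}|/|\mu_j|$ and likewise for $k$, so the $j$th term
of~\eqref{eq:R} is at most $(8/b)|e_{ij}||e_{kj}|$ in modulus. The other terms add
up to $u_i^T(|W_b|-HW_b)u_k$, where $W_b=\sum_{|\mu_j|<b}\mu_jv_jv_j^T$.

The matrix with entries $\sum_j|e_{ij}||e_{kj}|$ has Frobenius norm at most
$\|W-Z\|^2$, and $\||W_b|-HW_b\|\le2\|W_b\|$. This proves~\eqref{eq:abs}.

To obtain the type, order $|\mu_1|\le\dots\le|\mu_n|$ and put
$\sigma_j=(\mu_1^2+\dots+\mu_j^2)^{1/2}$, with $\sigma_0=0$. Let $\Sigma(W)$ consist of
the nonzero numbers among the $|\mu_j|$ and $\sigma_j$. Let $r=\|W-Z\|>0$, and let
$j$ eigenvalues have modulus less than $r$. If $\sigma_j\le r$,
apply~\eqref{eq:abs} with $b=|\mu_{j+1}|$, or with $b\to\infty$ if $j=n$. The defect
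is then at most $10r\theta_{\Sigma(W)}(r)$. If $\sigma_j>r$, the first $\sigma_i$
exceeding $r$ is at most $\sqrt2r$. Then $\theta_{\Sigma(W)}(r)\ge1/\sqrt2$, and the
trivial bound $2r$ on the defect suffices.
\end{proof}

The last lemma of this section converts exceptional scales into iterations. Each
scale delays Newton's method by an amount that does not depend on its position.

\begin{lemma}[Counting]\label{lem:count}
Let $|\Sigma|\le N$ with $N\ge1$, and let $\alpha\in(0,1)$, $\beta\in(0,1]$ and
$A\ge2$. Let $r_0\ge r_1\ge\dots\ge0$. The number of indices $k$ with
\begin{equation*}
  r_k>\eps r_0\quad\text{and}\quad r_{k+1}\le\min\{\alpha,A\theta_\Sigma(r_k)^\beta\}\,r_k
\end{equation*}
is at most
\begin{equation*}
  \frac{6N}{\beta}\left(\frac{\log A}{\log(1/\alpha)}+\log\log\frac1\eps+2\right).
\end{equation*}
\end{lemma}
\begin{proof}
Put $t_k=-\log r_k$, $a=\log(1/\alpha)$, $b=\log A\ge1$, $\Delta=2b/\beta$ and
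$I=\lceil\log\log(1/\eps)\rceil$. Let $d_k$ be the distance from $t_k$ to the set
$-\log\Sigma$. A counted index satisfies
\begin{equation*}
  t_{k+1}-t_k\ge\max\{a,\beta d_k-b\}.
\end{equation*}
The counted $t_k$ with $d_k\le\Delta$ lie in $N$ intervals of length $2\Delta$ and are
at least $a$ apart. There are at most $N+4Nb/(\beta a)$ of them.

For $0\le i<I$, those with $2^i\Delta<d_k\le2^{i+1}\Delta$ lie in $2N$ intervals of
length $2^i\Delta$ and are at least $2^ib$ apart. There are at most
$2N(1+2/\beta)\le6N/\beta$ of them for each $i$.

If $d_k>2^I\Delta$, then $t_{k+1}-t_k\ge\log(1/\eps)$ and no later index is counted.
Adding the three contributions gives the bound.
\end{proof}

\section{Stochastic Framework}\label{sec:frame}
In this section $F$ can be evaluated, while its Newton differential is available
through a stochastic oracle. We first treat invertible Newton differentials.

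\begin{assumption}[Regularity Assumption]\label{ass:reg}
The map $F:\bbR^d\to\bbR^d$ is $L$-Lipschitz, has a zero $\xbar$, and has type
$(N,c,\gamma)$, with $N\ge1$, on $U=\{x~|~\|F(x)\|\le\|F(x^0)\|\}$. There are
$\Omega>0$, $\alpha\in(0,1)$ and a map $\cT$ such that, for all $x\in U$ and
$H\in\cH F(x)$,
\begin{equation*}
  \|x-\xbar\|\le\Omega\|F(x)\|,\qquad\|H^{-1}\|\le\Omega,\qquad
  \|F(\cT(x))\|\le\alpha\|F(x)\|.
\end{equation*}
\end{assumption}

For the gradient of a strongly convex function, with $\cH F=\partial F$, the three
inequalities hold with a gradient step as $\cT$. In contrast to~\cite{Pin25}, the
product $c\Omega$ may be large.

\begin{algorithm}[ht]
\caption{Safeguarded Stochastic Newton Method}\label{alg:one}
\KwData{$F,\cT,x^0,\eps$}
$k\gets0$\;
\While{$\|F(x^k)\|>\eps\|F(x^0)\|$}{
  sample a matrix $B^k$\;
  $y\gets x^k-B^kF(x^k)$ and $z\gets\cT(x^k)$\;
  $x^{k+1}\gets$ whichever of $y$ and $z$ has the smaller value of $\|F\|$\;
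  $k\gets k+1$\;
}
\Return{$x^k$}
\end{algorithm}

Following~\cite{Pin25}, iteration $k$ is \emph{true} if $B^k$ is the inverse of an
element of $\cH F(x^k)$. Nothing is assumed about $B^k$ in the other iterations.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:reg} hold. Suppose that each iteration is true with
probability at least $1-\delta>0$, conditionally on the past. Put
\begin{equation*}
  \Phi=\frac{6N}{\gamma}\left(\frac{\log(2+cL\Omega^2)}{\log(1/\alpha)}
  +\log\log\frac1\eps+2\right).
\end{equation*}
Then every run of Algorithm~\ref{alg:one} contains at most $\Phi$ true iterations.
The total number $K$ of iterations satisfies, for every integer $k\ge0$,
\begin{equation*}
  \bbE(K)\le\frac{\Phi}{1-\delta},\qquad
  \bbP(K\ge k)\le2^{\Phi}\left(\frac{1+\delta}{2}\right)^k.
\end{equation*}
\end{theorem}
\begin{proof}
Let $r_k=\Omega\|F(x^k)\|$ and $\Sigma=\Sigma(\xbar)$. Every iteration gives
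$r_{k+1}\le\alpha r_k$, so $x^k\in U$ and $\|x^k-\xbar\|\le r_k$. In a true iteration,
with $B^k=H^{-1}$,
\begin{equation*}
  \|y-\xbar\|=\|H^{-1}(F(x^k)-H(x^k-\xbar))\|\le\Omega c\,r_k\theta_\Sigma(r_k)^\gamma.
\end{equation*}
Hence $r_{k+1}\le cL\Omega^2\theta_\Sigma(r_k)^\gamma r_k$, and Lemma~\ref{lem:count}
proves the first statement.

Let $T^k$ be the indicator that iteration $k$ is true, with $T^k=1$ for $k\ge K$. The
event $\{K>k\}$ is determined before $B^k$ is sampled, so
\begin{equation*}
  \Phi\ge\sum_{k\ge0}\bbE(T^k1_{\{K>k\}})\ge(1-\delta)\sum_{k\ge0}\bbP(K>k)=(1-\delta)\bbE(K).
\end{equation*}
Put $S^k=\sum_{i<k}T^i$. Successive conditioning gives
$\bbE(2^{-S^k})\le((1+\delta)/2)^k$. On $\{K\ge k\}$ we have $S^k\le\Phi$, and Markov's
inequality finishes the proof.
\end{proof}

\begin{remark}
Only the scales at $\xbar$ were used. Keeping one scale in each interval
$[2^j,2^{j+1})$ changes $\theta_\Sigma$ by a factor of at most $2$. After doubling $c$,
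we may thus replace $N$ by the number of such intervals that meet $\Sigma(\xbar)$, or by
$1$ if there are none.
\end{remark}

For one fixed smooth map, $\log\log(1/\eps)+O(1)$ iterations suffice. In a uniform
bound, however, the factor $N$ cannot be moved into the additive term.

\begin{proposition}[Sharpness]\label{prop:sharp}
For every $N\ge1$ and every $\eps$ there is a scalar problem satisfying
Assumption~\ref{ass:reg} with type $(4N,3,1)$, $L=5/4$, $\Omega=4/3$ and $\alpha=5/8$,
on which Algorithm~\ref{alg:one} with only true iterations has
\begin{equation*}
  K\ge N\log\frac{\log(1/(2\eps))}{2N\log(20N)}.
\end{equation*}
\end{proposition}
\begin{proof}
Let $G=N^{-1}\log(1/(2\eps))$ and $\Sigma=\{2^{-jG}~|~0\le j<N\}$. Take $x^0=1$,
\begin{equation*}
  F(x)=x+\frac1{4N}\sum_{s\in\Sigma}\left(\sqrt{x^2+s^2}-s\right),\qquad
  \cT(x)=x-\tfrac12F(x).
\end{equation*}
Then $F(0)=0$ and $3/4\le F'\le5/4$, which gives $L$, $\Omega$ and $\alpha$. Since
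$\sqrt{x^2+s^2}$ is half the trace of
$\left|\left(\begin{smallmatrix}x&s\\s&-x\end{smallmatrix}\right)\right|$, the type
follows from Theorem~\ref{thm:abs} and Lemma~\ref{lem:calc}. Using
$1-(1+u^2)^{-1/2}\ge\frac14\min\{1,u^2\}$, we find
\begin{equation*}
  xF'(x)-F(x)=\frac1{4N}\sum_{s\in\Sigma}s\left(1-\frac{s}{\sqrt{x^2+s^2}}\right)
  \ge\frac{|x|\,\theta_\Sigma(|x|)}{16N}.
\end{equation*}
Also $|\cT(x)|\ge\frac38|x|$. Whichever candidate is accepted,
$|x^{k+1}|\ge|x^k|\theta_\Sigma(|x^k|)/(20N)$.

Put $t_k=-\log|x^k|$ and $b=\log(20N)$. For each $0\le j<N$ we obtain
\begin{equation*}
  t_{k+1}-jG\le2\max\{t_k-jG,0\}+b.
\end{equation*}
So the first $t_k\ge jG$ is at most $jG+b$, and from then on $\max\{t_k-jG,0\}+b$ at
most doubles in each iteration. Reaching $(j+1)G$ takes at least $\log(G/(2b))$
further iterations. Termination requires $|x^K|\le2\eps$, that is, $t_K\ge NG$.
\end{proof}

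With exact Hessians no safeguard is needed beyond the usual backtracking. The next
proof makes quantitative the acceptance of the unit step shown in~\cite{Fac95}.

\begin{proposition}[Armijo Backtracking]\label{prop:armijo}
Let $f$ be $\mu$-strongly convex with minimizer $\xbar$. Let $F=\nabla f$ be
$L$-Lipschitz and of type $(N,c,\gamma)$, $N\ge1$, for $\cH F=\partial F$, and put
$\kappa=L/\mu$. Consider the iteration $x^+=x+sp$, where $p=-H^{-1}F(x)$ with
$H\in\partial F(x)$, and $s$ is the largest of $1,\frac12,\frac14,\dots$ with
$f(x+sp)\le f(x)+\frac s4\langle F(x),p\rangle$. From any starting point, it reduces
$f-f(\xbar)$ by the factor $\eps^2$ within
\begin{equation*}
  \frac{6N}{\gamma}\left(8\kappa^2\log\left(2+\frac{8c\kappa^{3/2}}{\mu}\right)
  +\log\log\frac1\eps+2\right)
\end{equation*}
iterations.
\end{proposition}
\begin{proof}
Write $g=F(x)$, $e=x-\xbar$ and $r=(2(f(x)-f(\xbar))/\mu)^{1/2}$, so that
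$\|e\|\le r\le\sqrt\kappa\|e\|$. The matrix $H$ is symmetric with spectrum in
$[\mu,L]$, so $f(x+sp)\le f(x)+s(1-s\kappa/2)\langle g,p\rangle$. The accepted step is
therefore at least $1/(2\kappa)$, and $f$ decreases by at least
$\|g\|^2/(8\kappa L)\ge(f(x)-f(\xbar))/(4\kappa^2)$. Thus $r^+\le\alpha r$ with
$\log(1/\alpha)\ge1/(8\kappa^2)$.

Let $w=c\sqrt\kappa\,\theta_{\Sigma(\xbar)}(r)^\gamma/\mu$. It remains to show
$r^+\le8\kappa wr$, for then Lemma~\ref{lem:count} applies. We may assume
$w\le1/(8\kappa)$. On the segment from $\xbar$ to $x$ the defect is at most
$w\mu\|e\|$, so $\|p+e\|\le w\|e\|$. For $\psi(t)=f(\xbar+te)-f(\xbar)$ and almost every
$t\in[0,1]$ we have $\psi''(t)=\langle H_te,e\rangle$ with
$H_t\in\partial F(\xbar+te)$. Hence $|t\psi''(t)-\psi'(t)|\le w\mu\|e\|^2$, and
integration gives $\psi'(1)-2\psi(1)\le w\mu\|e\|^2$. Consequently
\begin{align*}
  f(x)-f(x+p)+\tfrac14\langle g,p\rangle
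  &\ge\tfrac14\langle g,e\rangle-\left(\tfrac12w\mu+\tfrac12Lw^2+\tfrac14Lw\right)\|e\|^2\\
  &\ge\tfrac14(\mu-5Lw)\|e\|^2\ge0.
\end{align*}
The unit step is accepted, and $r^+\le\sqrt\kappa\|p+e\|\le\sqrt\kappa\,wr$.
\end{proof}

\subsection{Singular Newton Differentials}
For semidefinite programming we need more. The Newton differentials may be singular,
the solutions need not be isolated, and the total work should depend only on the
logarithm of the condition number. Monotonicity and an error bound are enough.

\begin{assumption}[Error Bound Assumption]\label{ass:eb}
The map $F:\bbR^d\to\bbR^d$ is firmly nonexpansive, that is,
$\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2$. It has type $(N,c,\gamma)$ with
$N,c\ge1$, and $\cH F$ is bounded by $1$. Its zero set $\cS$ meets $\bbB_{1/4}[0]$, and
for a given $\kappa\ge1$,
\begin{equation*}
  \dist(x,\cS)\le\kappa\|F(x)\|\qquad\text{for all }x\in\bbB_1[0].
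\end{equation*}
\end{assumption}

The set $\cS$ is closed and convex, because $F$ is continuous and monotone. Let
$\lambda_j=2^{-2^j}$, let $J$ be the least index with
$\lambda_J\le(\eps/(40\kappa d))^8$, and put $\eta=\lambda_J^2$. In this subsection the
oracle is deterministic but inexact. At $y$ it returns a pair $(g,G)$ such that, for
some $y'$ and some $H\in\cH F(y')$,
\begin{equation}\label{eq:oracle}
  \|g-F(y)\|\le\eta,\quad\|y'-y\|\le\eta,\quad\|G-H\|\le\eta,\quad\|G\|\le1.
\end{equation}
We write $\rho(y)=\|g\|+\eta$, so that $\|F(y)\|\le\rho(y)\le\|F(y)\|+2\eta$.

Algorithm~\ref{alg:two} uses the ellipsoid method as its safeguard, as was done for
fixed points in~\cite{HKS99}. It overcomes singularity by accumulating
linearizations, an idea used for local convergence by Charisopoulos and
Davis~\cite{ChaDav22}; the determinant argument below is standard in linear
regression~\cite{LaiWei82}. The final update makes the balls $\bbB_R[x]$ nested. This
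allows us to analyze a whole run with the scales of a single zero.

\begin{algorithm}[ht]
\caption{Newton-type Method with Nested Balls}\label{alg:two}
\KwData{an oracle satisfying~\eqref{eq:oracle}, $\kappa$, $\eps$}
$x\gets0$ and $R\gets1$\;
\While{$R>\eps$}{
  find $z\in\bbB_{R/2}[x]$ with $16\kappa\rho(z)\le R$ by the ellipsoid method\;
  $\mathcal Y\gets\{z\}$\;
  \For{$\lambda\in\{\lambda_0,\dots,\lambda_J\}$}{
    \For{$i=0,\dots,2d-1$}{
      $y_i\gets$ the minimizer of
        $q_i(y)=\lambda\|y-x\|^2+\sum_{l<i}\|g_l+G_l(y-y_l)\|^2$\;
      \lIf{$\|y_i-x\|>2R$}{leave the loop over $i$}
      $(g_i,G_i)\gets$ the answer of the oracle at $y_i$\;
      add $\hat y_i=x+(y_i-x)/\max\{1,\|y_i-x\|^2/R^2\}$ to $\mathcal Y$\;
    }
  }
  $y\gets$ a minimizer of $\rho$ over $\mathcal Y$, and $t\gets16\kappa\rho(y)/R$\;
  $x\gets(1-t)y+tz$ and $R\gets tR/2$\;
}
\Return{$x$}
\end{algorithm}

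\begin{theorem}\label{thm:singular}
Under Assumption~\ref{ass:eb}, Algorithm~\ref{alg:two} returns $x$ with
$\dist(x,\cS)\le\eps$ after at most
\begin{equation*}
  1+\frac{48N}{\gamma}\left(\log(55c\kappa d)+\log\log\frac1\eps+2\right)
\end{equation*}
iterations. Each makes $O(d^2\log(2\kappa d)+dJ)$ oracle calls, all in $\bbB_2[0]$, and
$\mathrm{poly}(d,\log\kappa,J)$ further arithmetic operations.
\end{theorem}
\begin{proof}
We first show by induction that $\bbB_R[x]\subseteq\bbB_1[0]$ and
$\dist(x,\cS)\le R/4$. This holds initially. Suppose it holds at the start of an
iteration, and choose $p\in\cS\cap\bbB_{R/4}[x]$.

\emph{The point $z$ is found.} Let $\tau=R/(32\kappa)$ and
$\mathcal K=\bbB_{\tau/2}[p]\subseteq\bbB_{R/2}[x]$. Since $R>\eps$, we have
$\eta<\tau^2/2$. A proposal $z\notin\bbB_{R/2}[x]$ is cut by $z-x$. If
$z\in\bbB_{R/2}[x]$ fails the test, then $\|F(z)\|>2\tau-2\eta\ge\tau$. For
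$w\in\mathcal K$ and the answer $g$ at $z$, firm nonexpansiveness gives
\begin{equation*}
  \langle g,z-w\rangle\ge\|F(z)\|^2-\tfrac\tau2\|F(z)\|-\eta>0,
\end{equation*}
so $g$ is a cut. By Proposition~\ref{prop:ell}, rescaled to $\bbB_{R/2}[x]$ with
$\sigma=1/(32\kappa)$, one of the first $O(d^2\log(2\kappa d))$ proposals passes.

\emph{The balls are nested.} We have $\mathcal Y\subseteq\bbB_R[x]$, and $t\le1$ because
$\rho(y)\le\rho(z)$. Denoting the new values by $x^+$ and $R^+$,
\begin{equation*}
  \bbB_{R^+}[x^+]=(1-t)y+t\,\bbB_{R/2}[z]\subseteq\bbB_R[x].
\end{equation*}
By convexity of the distance and the error bound,
\begin{equation*}
  \dist(x^+,\cS)\le\kappa\rho(y)+t\kappa\rho(z)\le tR/8=R^+/4.
\end{equation*}
This completes the induction. Moreover $R^+=8\kappa\rho(y)\le R/2$, so the algorithm
terminates with the stated accuracy. The last ball contains a zero $\xbar$, which then
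lies in all the balls. Let $\theta=\theta_{\Sigma(\xbar)}$.

\emph{One value of $\lambda$ gives a small residual.} Fix an iteration. If
$\|y_l-x\|\le2R$, the point $y'$ in~\eqref{eq:oracle} lies in $\bbB_{4R}[\xbar]$.
Combining~\eqref{eq:type} and~\eqref{eq:oracle},
\begin{equation}\label{eq:lin}
  \|g_l+G_l(\xbar-y_l)\|\le wR,\qquad w=4c\,\theta(4R)^\gamma+6\eta/R.
\end{equation}
Put $\nu=\max\{12c\sqrt d\,\theta(4R)^\gamma,\lambda_J\}$. Since
$6\sqrt{2d}\,\eta/R\le\lambda_J/2$, we have $\sqrt{2d}\,w\le\nu$. We claim that
\begin{equation}\label{eq:progress}
  R^+\le40\kappa d^{1/4}\nu^{1/8}R.
\end{equation}
This is clear if $\nu>1/2$. Otherwise consider the smallest $\lambda\ge\nu$ among
$\lambda_0,\dots,\lambda_J$, which satisfies $\lambda\le\sqrt\nu$. Let
$M_i=\lambda I+\sum_{l<i}G_l^TG_l$. As long as the loop has not been
left,~\eqref{eq:lin} gives
\begin{equation*}
  q_i(y_i)+\|M_i^{1/2}(\xbar-y_i)\|^2=q_i(\xbar)
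  \le\lambda R^2+2dw^2R^2\le\lambda(1+\lambda)R^2.
\end{equation*}
Hence $\|y_i-x\|^2\le(1+\lambda)R^2$. So the loop runs to its end, and
$\|\hat y_i-y_i\|\le\lambda R$. Next,
\begin{equation*}
  \prod_{i<2d}\left(1+\|G_iM_i^{-1/2}\|^2\right)
  \le\prod_{i<2d}\frac{\det M_{i+1}}{\det M_i}\le\left(\frac{3d}{\lambda}\right)^d.
\end{equation*}
Some $i$ therefore has $\|G_iM_i^{-1/2}\|^2\le(3d/\lambda)^{1/2}$, and for this $i$ we get
$\|G_i(\xbar-y_i)\|\le2(d\lambda)^{1/4}R$. Using~\eqref{eq:lin} and
$3\eta\le wR\le\lambda R$,
\begin{equation*}
  \rho(\hat y_i)\le\|g_i\|+\lambda R+3\eta\le3\lambda R+2(d\lambda)^{1/4}R\le5(d\lambda)^{1/4}R.
\end{equation*}
Since $R^+\le8\kappa\rho(\hat y_i)$, this proves~\eqref{eq:progress}.

\emph{Counting.} If $\nu=\lambda_J$, then~\eqref{eq:progress} gives $R^+\le\eps$ and the
iteration is the last. In all other iterations
$R^+\le55c\kappa d\,\theta(4R)^{\gamma/8}R$. Apply Lemma~\ref{lem:count} to the numbers
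$4R$, with $\alpha=1/2$ and $\beta=\gamma/8$. Each $y_i$ is found by solving one linear
system, which gives the operation count.
\end{proof}

\section{Applications}\label{sec:app}
We apply Theorem~\ref{thm:main} to composite problems and to the nearest correlation
matrix problem, where all constants are explicit. We then apply
Theorem~\ref{thm:singular} to semidefinite programming. Newton differentials are always
formed by the rules of Lemma~\ref{lem:calc}.

\subsection{Composite Minimization}
Consider the minimization of $f(x)+\varphi(x)$, where $\mu I\preceq\nabla^2f\preceq LI$
with $\mu>0$, and $\nabla^2f$ is $M$-Lipschitz. Let $\varphi(x)=\sum_{i=1}^m\varphi_i(x_i)$
be a sum over blocks of variables, where each $\varphi_i$ is proper, closed and convex,
with an epigraph of format $D$. The case $m=1$ is allowed, and $f$ need not be
semialgebraic.

\begin{corollary}
Let $\cT(x)=\prox_{\varphi/L}(x-\nabla f(x)/L)$ and $F(x)=x-\cT(x)$. Put $\kappa=L/\mu$, and
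let $R$ be the distance from $x^0$ to the minimizer. With the oracle of
Theorem~\ref{thm:main} and a constant $C_D$ depending only on $D$,
\begin{equation*}
  \bbE(K)\le\frac{C_D\,m}{1-\delta}
  \left(\kappa\log\left(2m\kappa+\frac{MR}{\mu}\right)+\log\log\frac1\eps\right).
\end{equation*}
\end{corollary}
\begin{proof}
The Lipschitz constant of $\cT$ and the norms of its Newton differentials are at most
$1-1/\kappa$. So $F$ is $2$-Lipschitz, the inequalities of Assumption~\ref{ass:reg} hold
with $\Omega=\kappa$ and $\alpha=1-1/(2\kappa)$, and $U$ has diameter at most $4\kappa R$.
The format of $\prox_{\varphi_i/L}$ is bounded in terms of $D$. By Theorem~\ref{thm:tame}
and Lemma~\ref{lem:calc}, $F$ has type $(mN+1,mc+2MR/\mu,\gamma)$ on $U$, where $N$, $c$
and $\gamma$ depend only on $D$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Nearest Correlation Matrices}
The positive semidefinite matrix with unit diagonal nearest to $C\in\bbS^n$ is
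$\Pi(C+\Diag\xbar)$, where $\xbar$ is a zero of the dual gradient
\begin{equation*}
  F(x)=\diag\Pi(C+\Diag x)-\mathbf 1.
\end{equation*}
Such a zero exists, and Qi and Sun~\cite{QiSun06} proved that Newton's method converges to
it quadratically from a sufficiently small neighborhood. The following bound holds for all
inputs at once.

\begin{corollary}
Let the entries of $C$ lie in $[-1,1]$. Starting at $0$, $O(n^3)$ gradient steps
$x\mapsto x-F(x)$ reach a point $x^0$ with $\|F(x^0)\|\le1/2$. From there, let $\cT$
consist of $\lceil20n\ln(2n)\rceil$ gradient steps. With the oracle of
Theorem~\ref{thm:main},
\begin{equation*}
  \bbE(K)\le\frac{12n}{1-\delta}\left(\log\log\frac1\eps+13\right).
\end{equation*}
\end{corollary}
\begin{proof}
The map $F$ is firmly nonexpansive and has type $(2n,5,1)$. Its Newton differentials are
symmetric and satisfy $0\preceq H\preceq I$.

Let $\|F(x)\|\le1/2$, and put $Z=C+\Diag x$, $X=\Pi(Z)$ and $Y=X-Z$. Then
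$1/2\le X_{ii}\le3/2$, so $|X_{ij}|\le3/2$ and $|Y_{ij}|\le5/2$ for $i\ne j$. From
$(XY)_{ii}=0$ we get $0\le Y_{ii}\le15n/2$, and row sums give $\|Z\|_2\le10n$.
By~\eqref{eq:s}, at a nonsingular $Z$ the derivative of $\Pi$ multiplies the entry $(i,k)$
in the eigenbasis by
\begin{equation*}
  \frac{1+s_{ik}}2\ge\frac{\max\{\lambda_i,0\}+\max\{\lambda_k,0\}}{2\|Z\|_2}.
\end{equation*}
This gives $\langle h,Hh\rangle\ge\tr(X(\Diag h)^2)/\|Z\|_2$, an inequality which extends to
all of $\cH F(x)$ by limits and convex combinations. Hence $H\succeq I/(20n)$.

By the mean value theorem~\cite[Proposition~2.6.5]{Cla83},
$F(x-sF(x))=(I-s\bar H)F(x)$, where $\bar H$ is a convex combination of Newton
differentials along the step. For $s\in[0,1]$ this first shows that $\|F\|\le1/2$ along
the whole gradient step. It then shows that the step multiplies $\|F\|$ by at most
$1-1/(20n)$. Summing the lengths of successive steps yields a zero within $20n\|F(x)\|$
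of $x$. The zero is unique, since the zero set is convex and all $H$ are positive
definite on it. Thus Assumption~\ref{ass:reg} holds with $L=1$, $\Omega=20n$ and
$\alpha=1/(2n)$, and $\log(2+2000n^2)\le11\log(2n)$ gives the bound on $\bbE(K)$.

Finally $\|\xbar\|\le11n^{3/2}$. By firm nonexpansiveness, each gradient step decreases
$\|x-\xbar\|^2$ by at least $\|F(x)\|^2$, which bounds the initial phase.
\end{proof}

\subsection{Semidefinite Programming}
Complementary pairs $X,Y\succeq0$, $XY=0$, correspond to matrices $Z=X-Y\in\bbS^n$, through
$X=\Pi(Z)$ and $Y=\Pi(-Z)$. Both problems of this subsection then take the form $F(Z)=0$
with
\begin{equation}\label{eq:ave}
  F(Z)=\tfrac12(Z+\cQ|Z|)+F_0,\qquad\cQ:\bbS^n\to\bbS^n\text{ linear},\quad\|\cQ\|\le1.
\end{equation}

The first is the semidefinite program
\begin{equation}\label{eq:sdp}
  \min\{\langle C,X\rangle~|~X\in B+\mathcal L,\ X\succeq0\},
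\end{equation}
where $\mathcal L$ is a subspace with orthogonal projector $\mathcal P$. Its primal-dual
solutions are the zeros of the Douglas--Rachford residual
\begin{equation*}
  F(Z)=(I-\mathcal P)(X-B)-\mathcal P(Y-C),
\end{equation*}
which has the form~\eqref{eq:ave} with $\cQ=I-2\mathcal P$. Here $\|F(Z)\|$ is the size of
the smallest change of $(B,C)$ that makes $(X,Y)$ a primal-dual solution. An error bound
constant $\kappa$ thus bounds the ratio of forward to backward error. Such a constant
exists on bounded sets under primal and dual nondegeneracy, with or without strict
complementarity~\cite{ChanSun08}.

The second is the linear complementarity problem
\begin{equation}\label{eq:lcp}
  X\succeq0,\qquad Y=\cM X+C\succeq0,\qquad XY=0,
\end{equation}
where $\langle\cM X,X\rangle\ge\mu\|X\|^2$ for some $\mu>0$. It includes the minimization of a
strictly convex quadratic function over the semidefinite cone. Here
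$F(Z)=(\cM+I)^{-1}(\cM X+C-Y)$ and $\cQ=(\cM-I)(\cM+I)^{-1}$. The identity
$\|(\cM+I)X\|^2-\|(\cM-I)X\|^2=4\langle\cM X,X\rangle$ gives
$1-\|\cQ\|\ge2\mu/\|\cM+I\|^2$. By the contraction principle there is a unique zero, and the
error bound holds everywhere with
\begin{equation}\label{eq:kappa}
  \kappa=\|\cM+I\|^2/\mu.
\end{equation}

\begin{theorem}\label{thm:sdp}
Let $F$ be given by~\eqref{eq:ave}, with real data and zero set $\cS$. Let $R>0$ and
$\kappa\ge1$ be given such that $\cS$ meets $\bbB_{R/4}[0]$ and
$\dist(Z,\cS)\le\kappa\|F(Z)\|$ on $\bbB_R[0]$. Then a matrix within distance $\eps R$ of $\cS$
can be computed in
\begin{equation*}
  O\big(n(\log(2n\kappa)+\log\log(1/\eps))\big)
\end{equation*}
iterations of Algorithm~\ref{alg:two}, with
$\mathrm{poly}(n,\log\kappa,\log\log(1/\eps))$ arithmetic operations in total.
\end{theorem}

Eigenvalues cannot be computed by arithmetic operations, so we first build the oracle. We
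use a scaled Newton iteration for the matrix sign, in the spirit of~\cite{ByeXu08}.

\begin{lemma}\label{lem:oracle}
For $F$ as in~\eqref{eq:ave}, $\|Z\|\le2$ and $0<\eta\le1/4$, an answer
satisfying~\eqref{eq:oracle} and a matrix within $\eta$ of $|Z|$ can be computed in
$\mathrm{poly}(n,\log\log(1/\eta))$ arithmetic operations.
\end{lemma}
\begin{proof}
Let $\eta'=\eta/(8n^2)$. One of the matrices $Z+j\eta'I$, $0\le j\le n$, has no eigenvalue in
$(-\eta'/2,\eta'/2)$. We can therefore select among them a nonsingular $Z'$ whose inverse has
squared Frobenius norm at most $4n/\eta'^2$. Note that $\|Z'-Z\|\le\eta/8$. Let $m$ be least
with $2^{2^m}\ge2n/\eta'$. The eigenvalues $\zeta_i$ of $Z'$ have moduli in
$[2^{-2^m},2^{2^m}]$.

The map $v\mapsto(v+1/v)/(2a)$ preserves signs and sends moduli in $[a^{-2},a^2]$ into
$[a^{-1},a]$. Apply it to $Z'$ successively with $a=2^{2^j}$ for $j=m-1,\dots,0$. The moduli
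are then in $[1/2,2]$. Apply it $m$ more times with $a=1$. The first of these steps gives
moduli in $[1,5/4]$, and each later step replaces an excess $\xi$ over $1$ by at most $\xi^2$.
The result $V$ has the eigenvectors of $Z'$ and eigenvalues $(1+\xi_i)\sign\zeta_i$, with
$0\le\xi_i\le2^{-2^m}\le\eta/16$.

The matrix $A=VZ'$ is positive definite and $\|A-|Z|\|\le\eta$. Let $\tilde HE$ be the solution
$\Delta$ of the linear system $A\Delta+\Delta A=Z'E+EZ'$. In the eigenbasis of $Z'$, the map
$\tilde H$ has the multipliers~\eqref{eq:s}, each divided by a number in $[1,1+\eta/16]$. So
$\|\tilde H\|\le1$, and $\tilde H$ is within $\eta$ of the derivative of $|\cdot|$ at $Z'$.
Return $g=\frac12(Z+\cQ A)+F_0$ and $G=\frac12(I+\cQ\tilde H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Replacing $F_0$ by $F_0/R$ reduces the claim to $R=1$. The map $2F-I$ is nonexpansive, so $F$
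is firmly nonexpansive. By Theorem~\ref{thm:abs} it has type $(2n,5,1)$, with Newton
differentials of norm at most $1$. To work in rational orthonormal coordinates, extend $F$ to
$\bbR^{n\times n}$ by letting it act as the identity on the skew-symmetric part. This preserves
the zeros and all these properties, so Assumption~\ref{ass:eb} holds with $d=n^2$. Both $J$ and
$\log\log(1/\eta)$ are $O(\log\log(40\kappa d/\eps))$. Now apply Theorem~\ref{thm:singular} and
Lemma~\ref{lem:oracle}.
\end{proof}

Polynomially many operations thus produce exponentially many correct digits, which is enough
for exact decisions. Recall that PosSLP is the problem of deciding whether an integer, given by
a straight-line program with $+,-,\times$ starting from $1$, is positive. A decision problem can
be solved with polynomially many arithmetic operations on rational numbers if and only if it
reduces to PosSLP in polynomial time, by a Turing reduction~\cite{ABKM09}. Exact semidefinite
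feasibility is PosSLP-hard~\cite{TarVya08}, and no matching upper bound is known to us. The
route from Newton's method to PosSLP was taken for probabilistic polynomial equations
in~\cite{ESY17}.

\begin{theorem}[Exact Decisions]\label{thm:exact}
Let all data be rational, of total bit length $\ell$.
\begin{enumerate}
\item For~\eqref{eq:sdp}, with $R$ and $\kappa$ as in Theorem~\ref{thm:sdp} included in the
  data, the optimal value can be compared with a given rational number in $\mathrm{poly}(\ell)$
  arithmetic operations.
\item For every instance of~\eqref{eq:lcp}, the sign of a given affine function of the solution
  $X$ can be found in $\mathrm{poly}(\ell)$ arithmetic operations. This problem is polynomial
  time equivalent to PosSLP, even when restricted to $\|\cM-I\|\le2/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
For~\eqref{eq:lcp}, the least eigenvalue of the symmetric part of $\cM$ is at least
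$2^{-\mathrm{poly}(\ell)}$. By~\eqref{eq:kappa} we can write down admissible values of $\kappa$ and
of $R\ge4\kappa\|F_0\|$ with polynomially many bits. In both problems, substitute $X=UU^T$ and
$Y=VV^T$ with $U^TV=0$. The number $v$ whose sign we want is then the only value for which a
quadratic system of polynomial size is solvable. By Proposition~\ref{prop:sep}, $v=0$ or
$|v|\ge\sigma$, where $\sigma=2^{-2^{\mathrm{poly}(\ell)}}$ is obtained by repeated squaring.
Theorem~\ref{thm:sdp} and Lemma~\ref{lem:oracle} give $v$ to within $\sigma/3$ in
$\mathrm{poly}(\ell)$ operations, and this determines its sign.

It remains to reduce PosSLP to~\eqref{eq:lcp}. Let a program with $m$ instructions compute the
integer $a$. Replacing $a$ by $2a-1$, we may assume $a\ne0$. Define homogeneous quadratic maps
$q_1,\dots,q_m$ of $u=(u_0,\dots,u_m)$ as follows. Coordinate $i$ of $q_i(u)$ is $u_ju_l$ or
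$u_0(u_j\pm u_l)$, according to the $i$th instruction, and every other coordinate $k$ is $u_0u_k$.
Then $a$ is the last coordinate of $q_m\circ\dots\circ q_1(e_0)$, where $e_0=(1,0,\dots,0)$. By
polarization, $q_i(u)=A_i(B_iu)^2$ with rational matrices $A_i$, $B_i$ and entrywise squaring.

Choose a rational $\zeta\in(0,1/2]$ such that the absolute values of the entries of each
$\zeta A_i$ and each $\zeta B_i$ sum to at most $1/2$. With $h(t)=\sqrt{1+t^2}-1$ applied
entrywise, put
\begin{equation*}
  \tilde q_i(u)=\zeta A_i\,h(\zeta B_iu)=\tfrac12\zeta^3q_i(u)+O(\|u\|^4).
\end{equation*}
These maps are holomorphic and send the complex unit polydisc into itself. The last coordinate
$\chi(\tau)$ of $\tilde q_m\circ\dots\circ\tilde q_1(\tau e_0)$ therefore has Taylor coefficients
of modulus at most $1$, and
\begin{equation*}
  \left|\chi(\tau)-a(\zeta^3/2)^{2^m-1}\tau^{2^m}\right|\le2\tau^{2^m+1}
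  \qquad\text{for }0<\tau\le1/2.
\end{equation*}
So $\chi(\tau)$ has the sign of $a$ whenever $0<\tau\le(\zeta^3/2)^{2^m}$. Such a $\tau$ is reached
from $\tau_0=1/2$ by polynomially many steps $\tau_{j+1}=\frac12h(\tau_j/2)\in(0,\tau_j^2]$.

Collect all the arguments of $h$ in this computation, layer by layer, in a vector $t$. Then
$t=Wh(t)+w$ with rational $W$ and $w$. The nonzero blocks of $W$ lie directly below the block
diagonal and have norm at most $1/4$, so $\|W\|\le1/4$. Let $Z$ be block diagonal with blocks
\begin{equation*}
  Z_l=\begin{pmatrix}1&t_l\\t_l&-1\end{pmatrix},\qquad\text{so that}\quad|Z_l|=(1+h(t_l))I.
\end{equation*}
For a symmetric matrix $E$ with diagonal blocks $E_l$, let $\xi_l=\frac12\tr E_l$. Let $\cQ E$ be
block diagonal, with zero diagonal and with off-diagonal entries $-(W\xi)_l$ in block $l$. Then
$\|\cQ\|\le1/4$. The matrix $Z+\cQ|Z|$ has diagonal entries $\pm1$ and off-diagonal entries
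$(w-W\mathbf 1)_l$ in block $l$, so $Z$ is the zero of~\eqref{eq:ave} for an explicit rational
$F_0$.

This equation is~\eqref{eq:lcp} with $\cM=(I+\cQ)(I-\cQ)^{-1}$ and $C=(\cM+I)F_0$, and
$\|\cM-I\|=\|2\cQ(I-\cQ)^{-1}\|\le2/3$. Finally, $\chi(\tau)$ is a rational linear function of
$h(t)$, hence an affine function of $|Z|=(\cM+I)X+C$, and so of $X$.
\end{proof}

\begin{remark}\label{rem:tiny}
Keep only the recursion for $\tau_j$ in this construction, and append a $1\times1$ block equal to
$\tau_j$. The result is an instance of~\eqref{eq:ave} with $n=2j+1$, $\|\cQ\|\le1/2$ and entries of
bounded bit length, whose solution has an eigenvalue in $(0,2^{-2^j}]$. Here $\kappa\le4$, yet a
linear rate guarantees arrival at that scale only after exponentially many steps.
\end{remark}

\section{Conclusions}
For semialgebraic problems, a complexity bound for Newton's method does not need the radius of
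local convergence. The number of exceptional scales can take its place. That number is bounded
over whole problem classes and is linear in the order of the matrices for semidefinite problems.
A Hessian oracle that is wrong with probability $\delta$ costs only the factor $1/(1-\delta)$.

The results have limits. In the worst case they improve on a linear rate only when
$\log(1/\eps)$ is large compared with $N$. The constants for general semialgebraic maps are not
explicit. The operation counts are at unit cost, and by Theorem~\ref{thm:exact} a polynomial bit
complexity for the exact problem would put PosSLP in P. Finally, Theorem~\ref{thm:sdp} needs a
Lipschitz error bound, so it does not settle the exact complexity of general semidefinite
programming.

\begin{thebibliography}{99}
\bibitem{ABKM09} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, P.~B. Miltersen.
On the complexity of numerical analysis. \emph{SIAM J. Comput.} 38, 2009.
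\bibitem{ADS26} A.~Alphonse, P.~Dvurechensky, C.~Sirotenko. Skip the Hessian, keep the rates:
globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069, 2026.
\bibitem{BPR06} S.~Basu, R.~Pollack, M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}.
2nd ed., Springer, 2006.
\bibitem{BCR98} J.~Bochnak, M.~Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BDL09} J.~Bolte, A.~Daniilidis, A.~Lewis. Tame functions are semismooth.
\emph{Math. Program.} 117, 2009.
\bibitem{ByeXu08} R.~Byers, H.~Xu. A new scaling for Newton's iteration for the polar
decomposition and its backward stability. \emph{SIAM J. Matrix Anal. Appl.} 30, 2008.
\bibitem{ChanSun08} Z.~X. Chan, D.~Sun. Constraint nondegeneracy, strong regularity, and
nonsingularity in semidefinite programming. \emph{SIAM J. Optim.} 19, 2008.
\bibitem{ChaDav22} V.~Charisopoulos, D.~Davis. A superlinearly convergent subgradient method
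for sharp semismooth problems. arXiv:2201.04611, 2022.
\bibitem{Che12} J.~Cheeger. Quantitative differentiation: a general formulation.
\emph{Comm. Pure Appl. Math.} 65, 2012.
\bibitem{Cla83} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{DDLZ26} Y.-H. Dai, R.~Diao, X.-W. Liu, R.-J. Zhang. Polynomial iteration complexity of
a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376, 2026.
\bibitem{DDKL20} D.~Davis, D.~Drusvyatskiy, S.~Kakade, J.~D. Lee. Stochastic subgradient method
converges on tame functions. \emph{Found. Comput. Math.} 20, 2020.
\bibitem{vdD98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.
\bibitem{ESY17} K.~Etessami, A.~Stewart, M.~Yannakakis. A polynomial time algorithm for computing
extinction probabilities of multitype branching processes. \emph{SIAM J. Comput.} 46, 2017.
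\bibitem{Fac95} F.~Facchinei. Minimization of $SC^1$ functions and the Maratos effect.
\emph{Oper. Res. Lett.} 17, 1995.
\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and
Combinatorial Optimization}. Springer, 1988.
\bibitem{HKS99} Z.~Huang, L.~Khachiyan, K.~Sikorski. Approximating fixed points of weakly
contracting mappings. \emph{J. Complexity} 15, 1999.
\bibitem{Kum88} B.~Kummer. Newton's method for non-differentiable functions. In
\emph{Advances in Mathematical Optimization}, Akademie-Verlag, 1988.
\bibitem{LaiWei82} T.~L. Lai, C.~Z. Wei. Least squares estimates in stochastic regression models
with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 1982.
\bibitem{Pin25} T.~Pinta. A stochastic Newton-type method for non-smooth optimization.
arXiv preprint, February 2025.
\bibitem{PorKha97} L.~Porkolab, L.~Khachiyan. On the complexity of semidefinite programs.
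\emph{J. Global Optim.} 10, 1997.
\bibitem{QiSun06} H.~Qi, D.~Sun. A quadratically convergent Newton method for computing the
nearest correlation matrix. \emph{SIAM J. Matrix Anal. Appl.} 28, 2006.
\bibitem{QiSun93} L.~Qi, J.~Sun. A nonsmooth version of Newton's method.
\emph{Math. Program.} 58, 1993.
\bibitem{Rou26} T.~Roubal. On semilocal convergence of a semismooth* Newton method.
arXiv:2611.32177, 2026.
\bibitem{SunSun02} D.~Sun, J.~Sun. Semismooth matrix-valued functions.
\emph{Math. Oper. Res.} 27, 2002.
\bibitem{TarVya08} S.~P. Tarasov, M.~N. Vyalyi. Semidefinite programming and arithmetic circuit
evaluation. \emph{Discrete Appl. Math.} 156, 2008.
\bibitem{Tar86} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear
programs. \emph{Oper. Res.} 34, 1986.
\bibitem{VavYe96} S.~A. Vavasis, Y.~Ye. A primal-dual interior point method whose running time
depends only on the constraint matrix. \emph{Math. Program.} 74, 1996.
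\bibitem{Ye11} Y.~Ye. The simplex and policy-iteration methods are strongly polynomial for the
Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.} 36, 2011.
\end{thebibliography}

\end{document}
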